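\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title[A short proof of Eum's limit theorem]{A short proof of Eum's limit theorem for weighted Bergman determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the determinantal point process defined by the Bergman kernel with weight $e^{-k\phi}$ on a bounded pseudoconvex domain in $\mathbb{C}^n$, where $\phi$ is smooth and strictly plurisubharmonic. Eum proved that its scaled cumulant generating function converges to minus the Monge--Amp\`ere energy of $\phi+u$, for every smooth compactly supported $u$ such that $\phi+u$ is strictly plurisubharmonic. We give a short proof from a row expansion of a finite determinant, the Pythagorean theorem and H\"ormander's $L^2$ estimate. It uses no trace class calculus and quotes no Bergman kernel asymptotics. The same proof applies to unbounded pseudoconvex domains and shows that the error is $O(1/k)$.
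\end{abstract}

\maketitle

\section{Introduction}

The holomorphic sections of the powers of a positive line bundle over a compact complex manifold define a sequence of determinantal point processes (DPPs). By a theorem of Berman and Boucksom \cite[Corollary A]{BB10}, as interpreted in \cite{Ber14}, their scaled cumulant generating functions have a limit given by the Monge--Amp\`ere energy. Eum \cite{Eum24} found a counterpart of this theorem for kernels of infinite rank.

To state it, take a bounded pseudoconvex domain $\Omega\subset\mathbb{C}^n$ and a smooth strictly plurisubharmonic function $\phi$ on $\Omega$. Write $\Lambda_k$ for the DPP defined by the Bergman kernel of $\Omega$ with weight $e^{-k\phi}$. If $u\in C_c^\infty(\Omega)$ and $\phi+u$ is strictly plurisubharmonic, then \cite[Theorem 4]{Eum24}
\begin{equation}\label{eum}
\lim_{k\to\infty}\frac{1}{k^{n+1}}\log\mathbb{E}\left[e^{-k\langle u,\Lambda_k\rangle}\right]
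=\frac{-1}{(n+1)!}\sum_{j=0}^n\int_\Omega u\,(dd^c(\phi+u))^j\wedge(dd^c\phi)^{n-j}.
\end{equation}

The proof in \cite{Eum24} differentiates along the segment $\phi+tu$, as in the compact case. The derivative is computed with trace class Toeplitz operators and their exterior powers, Lidskii's theorem and the infinite dimensional Jacobi formula. Its limit comes from two quoted results: the pointwise Bergman kernel asymptotics of Engli\v{s} \cite{Eng02} and a uniform upper bound adapted from Berman \cite{Ber09}. A further computation identifies this limit with the derivative of the energy.

In this note we keep the segment and replace each of the three steps by a more elementary one. The derivative is read off from the series for the expectation, by expanding a finite determinant along its first row (Lemma \ref{minor} and Proposition \ref{variation}). The Bergman kernel at a point is exactly the projection of an explicit bump function. Hence the Pythagorean theorem and H\"ormander's estimate give its size, from above and below at once and uniformly in $t$ (Proposition \ref{density}). Finally, the energy comes from a beta integral. Apart from textbook facts and the existence of $\Lambda_k$, which the statement presupposes, H\"ormander's estimate is the only result used without proof. The outcome, Theorem \ref{main}, is \eqref{eum} with error $O(1/k)$ and without the assumption that $\Omega$ is bounded.

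The ingredients have well-known sources. Lemma \ref{minor} consists of Fredholm's identities for the first minor \cite{Fre03}. The formula in Proposition \ref{variation} appears in Eum's proof, and it also follows from Bufetov's theorem on multiplicative functionals of DPPs \cite{Buf12}. In deriving it from Fredholm's identities, we recognize a reproducing kernel in the same way as \cite[Proposition 1]{Eng08}. The asymptotics in Proposition \ref{density} are also known. Our argument for them is a stripped-down form of Tian's peak section method \cite{Tia90} and of the local reproducing kernel method of Berman, Berndtsson and Sj\"ostrand \cite{BBS08}; see \cite{Cha15} for another elementary treatment. Our contribution is the resulting short and complete proof of \eqref{eum}.

For general smooth compactly supported test functions and a large deviation principle, see Eum's recent paper \cite{Eum26}. It concerns Stein manifolds with an exhaustion weight satisfying a growth condition. Here, as in \cite{Eum24}, the test function is restricted, but nothing is assumed about $\phi$ near the boundary.

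\section{Determinantal point processes}

Let $\mu$ be a Radon measure on a domain $\Omega\subset\mathbb{C}^n$, and let $K$ be a continuous function on $\Omega\times\Omega$. All weights and test functions in this note are real valued. We use Fredholm's notation
\[
K\binom{x_1,\dots,x_m}{y_1,\dots,y_m}=\det\left[K(x_i,y_j)\right]_{1\le i,j\le m},
\]
the empty determinant being $1$. A random locally finite subset $\Lambda$ of $\Omega$ is a \emph{DPP with kernel $K$} with respect to $\mu$ if its correlation functions are $K\binom{z}{z}$, where $z=(z_1,\dots,z_m)$. This means that
\begin{equation}\label{corr}
\mathbb{E}\Bigg[\sum_{z_1,\dots,z_m\in\Lambda\text{ distinct}}G(z)\Bigg]=\int_{\Omega^m}G(z)\,K\binom{z}{z}\,d\mu^{m}(z)
\end{equation}
for all $m\geq1$ and $G\in C_c(\Omega^m)$. For $v\in C_c(\Omega)$ we write $\langle v,\Lambda\rangle=\sum_{x\in\Lambda}v(x)$.

Given $g\in C_c(\Omega)$, put $d\nu=g\,d\mu$ and
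\[
D_g=\sum_{m=0}^\infty\frac1{m!}\int_{\Omega^m}K\binom{z}{z}\,d\nu^m(z),\qquad
R_g(x,y)=\sum_{m=0}^\infty\frac1{m!}\int_{\Omega^m}K\binom{x,z}{y,z}\,d\nu^m(z).
\]
By Hadamard's inequality, an $m\times m$ determinant with entries bounded by $A$ has modulus at most $m^{m/2}A^m$. So both series converge absolutely, also with $|g|$ in place of $g$. The convergence is locally uniform in $(x,y)$, so $R_g$ is continuous. Multiplying out the finite product below and applying \eqref{corr} gives
\begin{equation}\label{laplace}
\mathbb{E}\Big[\prod_{x\in\Lambda}(1+g(x))\Big]=D_g.
\end{equation}

\begin{lemma}[Fredholm]\label{minor}
For $g\in C_c(\Omega)$ and $x,y\in\Omega$,
\begin{equation}\label{row}
R_g(x,y)=D_g\,K(x,y)-\int_\Omega K(x,w)\,g(w)R_g(w,y)\,d\mu(w).
\end{equation}
If $g_t=e^{-tv}-1$ with $v\in C_c(\Omega)$, then $D_{g_t}$ is a $C^1$ function of $t$, and
\begin{equation}\label{diff}
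\frac{d}{dt}D_{g_t}=-\int_\Omega v(x)e^{-tv(x)}R_{g_t}(x,x)\,d\mu(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat z_j$ denote $z$ with $z_j$ omitted. Expand along the first row, and in the minor of the entry $K(x,z_j)$ move the row of $z_j$ to the top. The two signs are $(-1)^j$ and $(-1)^{j-1}$, so
\[
K\binom{x,z}{y,z}=K(x,y)\,K\binom{z}{z}-\sum_{j=1}^mK(x,z_j)\,K\binom{z_j,\hat z_j}{y,\hat z_j}.
\]
The $m$ terms of the last sum have the same integral against $\nu^m$. Integrating, dividing by $m!$ and summing over $m$ gives \eqref{row}.

Next, differentiate the $m$-th term of $D_{g_t}$. By symmetry the product rule gives $m$ equal integrals, so the result is
\[
\frac1{(m-1)!}\int_\Omega\frac{\partial g_t}{\partial t}(x)\int_{\Omega^{m-1}}K\binom{x,z}{x,z}\,d\nu_t^{m-1}(z)\,d\mu(x),\qquad d\nu_t=g_t\,d\mu.
\]
By Hadamard's inequality, the sum over $m\ge1$ converges locally uniformly in $t$. This proves \eqref{diff}.
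\end{proof}

\section{Weighted Bergman spaces}

Let $\lambda$ be Lebesgue measure. For $\psi\in C(\Omega)$, write $\langle\cdot,\cdot\rangle_\psi$ and $\|\cdot\|_\psi$ for the inner product and norm of $L^2(\Omega,e^{-\psi}d\lambda)$, and $H(\psi)$ for the closed subspace of holomorphic functions. Its reproducing kernel $K_\psi$ is continuous and Hermitian, and $K_\psi(\cdot,y)$ is the only element of $H(\psi)$ such that
\begin{equation}\label{repr}
\langle f,K_\psi(\cdot,y)\rangle_\psi=f(y)\qquad\text{for all }f\in H(\psi).
\end{equation}
The orthogonal projection onto $H(\psi)$ and the \emph{Bergman density} are
\[
P_\psi F(x)=\int_\Omega K_\psi(x,w)F(w)e^{-\psi(w)}d\lambda(w),\qquad B_\psi(x)=K_\psi(x,x)e^{-\psi(x)}.
\]
Let $SPSH(\Omega)$ be the set of $\psi\in C^\infty(\Omega)$ whose complex Hessian $[\psi_{i\bar j}]$ is positive definite everywhere, and let $\ell_\psi(z)$ be the least eigenvalue of this Hessian at $z$.

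\begin{theorem}[{\cite[Lemma 4.4.1]{Hor90}}]\label{hormander}
Let $\Omega$ be pseudoconvex and $\psi\in SPSH(\Omega)$. If $\alpha$ is a smooth, compactly supported, $\bar\partial$-closed $(0,1)$-form on $\Omega$, then $\bar\partial w=\alpha$ has a solution with
$\|w\|_\psi^2\le2\int_\Omega\ell_\psi^{-1}|\alpha|^2e^{-\psi}d\lambda$.
\end{theorem}

Take $\alpha=\bar\partial F$ with $F\in C_c^\infty(\Omega)$. Then $F-w\in H(\psi)$, and therefore
\begin{equation}\label{dist}
\|F-P_\psi F\|_\psi^2\le2\int_\Omega\ell_\psi^{-1}|\bar\partial F|^2e^{-\psi}d\lambda.
\end{equation}

\begin{proposition}\label{density}
Let $\Omega$ be pseudoconvex, $\psi\in SPSH(\Omega)$, $x\in\Omega$ and $M\ge1$. Suppose that the ball $\{|z-x|\le1/M\}$ lies in $\Omega$, and that on this ball $\ell_\psi\geq1/M$ and the derivatives of $\psi$ of order at most four are bounded by $M$. Then, as $k\to\infty$,
\[
\frac1{k^n}B_{k\psi}(x)=\frac1{\pi^n}\det[\psi_{i\bar j}(x)]+O(1/k),
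\]
uniformly over all such $\psi$ and $x$ for fixed $n$ and $M$.
\end{proposition}

\begin{proof}
All constants below depend only on $n$ and $M$. Take $x=0$ and write the Taylor expansion of $\psi$ as
\[
\psi=2\operatorname{Re}h+q+r,\qquad q(z)=\sum_{i,j}\psi_{i\bar j}(0)z_i\bar z_j.
\]
Here $h$ is a holomorphic polynomial of degree at most two. On the ball, $dr=O(|z|^2)$ and $r=r_3+O(|z|^4)$, where $r_3$ is a real homogeneous cubic polynomial. Multiplication by $e^{-kh}$ maps $H(k\psi)$ isometrically onto $H(k(q+r))$, so the two weights have the same Bergman density. We may therefore assume $h=0$.

Choose $\delta=\delta(n,M)\le 1/M$ such that $|r|\le q/2$ for $|z|\le\delta$. Fix a smooth radial function $0\le\chi\le1$, supported in $\{|z|<\delta\}$ and equal to $1$ for $|z|\le\delta/2$. Set
\[
F=\chi e^{kr},\qquad c=\int\chi e^{-kq}d\lambda.
\]
The function $\chi e^{-kq}$ is invariant under $z\mapsto e^{i\theta}z$. Averaging over $\theta$, we get
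\[
\langle f,F\rangle_{k\psi}=\int f\chi e^{-kq}d\lambda=c\,f(0)\qquad\text{for all }f\in H(k\psi).
\]
Thus $P_{k\psi}F=c\,K_{k\psi}(\cdot,0)$ by \eqref{repr}. Since $\psi(0)=0$, the Pythagorean theorem gives
\begin{equation}\label{pyth}
c^2B_{k\psi}(0)=\|F\|_{k\psi}^2-\|F-P_{k\psi}F\|_{k\psi}^2.
\end{equation}

We estimate $c$ and the two norms by means of the Gaussian integrals
\[
\gamma:=\int_{\mathbb{C}^n}e^{-kq}d\lambda=\frac{\pi^n}{k^n\det[\psi_{i\bar j}(0)]},\qquad
\int_{\mathbb{C}^n}|z|^{2m}e^{-kq/2}d\lambda=O(k^{-n-m}),
\]
where $0\le m\le3$. Both $1-\chi$ and $1-\chi^2$ are $O(|z|^2)$. On the support of $\chi$ we have
\[
e^{kr}=1+kr_3+O\big((k|z|^4+k^2|z|^6)e^{kq/2}\big),
\]
and the odd function $r_3$ integrates to zero against $\chi^2e^{-kq}$. Hence
\[
c=\gamma+O(k^{-n-1}),\qquad \|F\|_{k\psi}^2=\int\chi^2e^{kr}e^{-kq}d\lambda=\gamma+O(k^{-n-1}).
\]
Moreover $\bar\partial F=(\bar\partial\chi+k\chi\bar\partial r)e^{kr}$, and $\ell_{k\psi}\ge k/M$ on the support of $\chi$. So \eqref{dist} gives
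\[
\|F-P_{k\psi}F\|_{k\psi}^2\le\frac Ck\int_{\mathbb{C}^n}(1+k^2|z|^4)e^{-kq/2}d\lambda=O(k^{-n-1}).
\]
As $k^n\gamma$ lies between two positive constants, \eqref{pyth} yields $B_{k\psi}(0)=\gamma^{-1}(1+O(1/k))$, which is the assertion.
\end{proof}

\section{Main result}

For $\psi\in C(\Omega)$, the function $K_\psi$ is the continuous kernel of an orthogonal projection. So there is a DPP with kernel $K_\psi$ with respect to $e^{-\psi}d\lambda$, unique in law, by the Macchi--Soshnikov theorem \cite{Mac75,Sos00}. We first compute its cumulant generating function exactly.

\begin{proposition}\label{variation}
Let $\psi\in C(\Omega)$, and let $\Lambda$ be the DPP with kernel $K_\psi$ with respect to $d\mu=e^{-\psi}d\lambda$. For every $v\in C_c(\Omega)$,
\[
\log\mathbb{E}\left[e^{-\langle v,\Lambda\rangle}\right]=-\int_0^1\!\!\int_\Omega v\,B_{\psi+tv}\,d\lambda\,dt.
\]
\end{proposition}

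\begin{proof}
Put $g_t=e^{-tv}-1$ and $Z(t)=\mathbb{E}[e^{-t\langle v,\Lambda\rangle}]>0$. By \eqref{laplace}, $Z(t)=D_{g_t}$. Fix $t$ and $y$, and let $R=R_{g_t}(\cdot,y)$. The function $g_tR$ is continuous with compact support, and \eqref{row} says that
\[
R+P_\psi(g_tR)=Z(t)K_\psi(\cdot,y).
\]
In particular $R$ belongs to $H(\psi)$, which equals $H(\psi+tv)$ as a set because $v$ is bounded. For every $f$ in this space,
\[
\langle f,R\rangle_{\psi+tv}=\langle f,R+g_tR\rangle_\psi=\langle f,R+P_\psi(g_tR)\rangle_\psi=Z(t)f(y).
\]
By \eqref{repr}, this means that $R_{g_t}=Z(t)K_{\psi+tv}$. Now \eqref{diff} becomes
\[
Z'(t)=-Z(t)\int_\Omega v\,B_{\psi+tv}\,d\lambda.
\]
Divide by $Z(t)$ and integrate over $[0,1]$, using $Z(0)=1$.
\end{proof}

We follow the terminology of \cite{Eum24}, and its normalization $dd^c=\frac{i}{2\pi}\partial\bar\partial$, for which $\frac1{n!}(dd^c\psi)^n=\frac1{\pi^n}\det[\psi_{i\bar j}]\,d\lambda$.

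\begin{definition}
For $\phi\in SPSH(\Omega)$ and $k\in\mathbb{N}$, the process $\Lambda_k$ is the DPP of Proposition \ref{variation} with $\psi=k\phi$. The \emph{$\phi$-admissible} functions are those $u\in C_c^\infty(\Omega)$ for which $\phi+u\in SPSH(\Omega)$.
\end{definition}

\begin{theorem}\label{main}
Let $\Omega\subset\mathbb{C}^n$ be a pseudoconvex domain, bounded or not. Let $\phi\in SPSH(\Omega)$, and let $u$ be $\phi$-admissible. Then, as $k\to\infty$,
\begin{multline*}
\frac1{k^{n+1}}\log\mathbb{E}\left[e^{-k\langle u,\Lambda_k\rangle}\right]\\
=\frac{-1}{(n+1)!}\sum_{j=0}^n\int_\Omega u\,(dd^c(\phi+u))^j\wedge(dd^c\phi)^{n-j}+O(1/k),
\end{multline*}
where the implied constant depends on $\Omega$, $\phi$ and $u$. In particular \eqref{eum} holds.
\end{theorem}

\begin{proof}
For $t\in[0,1]$, the weight $\phi_t=\phi+tu=t(\phi+u)+(1-t)\phi$ lies in $SPSH(\Omega)$. By compactness, the hypotheses of Proposition \ref{density} hold with a single $M$ for all these weights and all $x\in\operatorname{supp}u$. Applying Proposition \ref{variation} with $\psi=k\phi$ and $v=ku$, and then Proposition \ref{density}, we get
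\begin{align*}
\frac1{k^{n+1}}\log\mathbb{E}\left[e^{-k\langle u,\Lambda_k\rangle}\right]
&=-\int_0^1\!\!\int_\Omega u\,\frac{B_{k\phi_t}}{k^n}\,d\lambda\,dt\\
&=-\frac1{n!}\int_0^1\!\!\int_\Omega u\,(dd^c\phi_t)^n\,dt+O(1/k).
\end{align*}
By the binomial theorem,
\[
(dd^c\phi_t)^n=\sum_{j=0}^n\binom nj t^j(1-t)^{n-j}\,(dd^c(\phi+u))^j\wedge(dd^c\phi)^{n-j}.
\]
Since $\binom nj\int_0^1t^j(1-t)^{n-j}dt=\frac1{n+1}$ for each $j$, the theorem follows.
\end{proof}

\end{document}
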